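# Consistency and Output Dimension of Kernel Machines with Fixed Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vert and Vert showed that convex binary classifiers with a Gaussian kernel remain consistent when the regularization parameter is fixed and only the bandwidth decreases. We study this phenomenon for an arbitrary loss with finitely many labels and actions, when the inputs have a Lebesgue density. Suppose that the loss admits a calibrated convex surrogate with $k$ outputs. For each $\delta>0$ we construct a convex surrogate with at most $3k+1$ outputs that is consistent at every fixed regularization level, provided that all conditional label probabilities are at least $\delta$. For Lebesgue-almost every loss matrix this proviso can be removed. It cannot always be removed: a surrogate that stays calibrated under regularization needs as many outputs as there are strict inclusions in a chain of sets of Bayes actions. For ordinal regression with $m$ grades, the number of outputs needed for calibration thus rises from $1$ to exactly $m-1$. We also determine this number up to a constant factor for hierarchical classification and for classification with abstention.

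**Keywords:** Regularization, Gaussian kernel RKHS, Convex surrogates, Calibration dimension, Ordinal regression.

## 1. Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be an i.i.d. sample in $\mathbb R^d\times\{1,\dots,m\}$, and suppose that an action $a$ from a finite set $\mathcal A$ costs $\ell(a,y)$ when the label is $y$. We consider algorithms that compute a function with $k$ outputs,

$$\hat f=\arg\min_{f\in\mathcal H_\sigma^k}\left\{\frac1n\sum_{i=1}^n\phi_{Y_i}(f(X_i))+\lambda\|f\|_{\mathcal H_\sigma^k}^2\right\},\tag{1}$$

and take the action $\psi(\hat f(x))$ at a new point $x$. Here the $\phi_y:\mathbb R^k\to[0,\infty)$ are convex, $\psi:\mathbb R^k\to\mathcal A$ is a decoder, and $\mathcal H_\sigma$ is the reproducing kernel Hilbert space of

$$K_\sigma(x,x')=\kappa_\sigma e^{-|x-x'|^2/(2\sigma^2)},\qquad \kappa_\sigma=(\sqrt{2\pi}\sigma)^{-d}.$$

When $\lambda$ tends to zero, the relevant property of $(\phi,\psi)$ is calibration (Zhang, 2004; Bartlett et al., 2006; Tewari and Bartlett, 2007). Ramaswamy and Agarwal (2016) call the smallest possible $k$ the convex calibration dimension of $\ell$. It is at most the rank of the loss matrix and can be far smaller. It equals $1$ for ordinal regression, and it is at most $\lceil\log_2m\rceil$ for classification with an abstention cost of at most $1/2$ (Ramaswamy et al., 2018). Lower bounds are given by Ramaswamy and Agarwal (2016), Finocchiaro et al. (2021) and, recently, M. Zhang (2026).

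These results describe the unregularized risk. Vert and Vert (2005), motivated by the one-class SVM, kept $\lambda$ fixed and let $\sigma$ tend to zero. The limit of $\hat f(x)$ then minimizes the conditional surrogate risk plus a ridge penalty of weight $\lambda/\rho(x)$, where $\rho$ is the unknown density of $X$. They proved that a convex binary margin loss is calibrated under every such penalty exactly when it is calibrated in the usual sense. The reason is that shrinkage preserves signs. In other problems, shrinkage can carry a prediction across a decision boundary. Least-squares surrogates avoid this, because their minimizers are only rescaled, but they use about as many outputs as the rank of the loss. To our knowledge, it was not known whether smaller dimensions can be retained.

We answer this question in both directions. For almost every loss, fixed regularization costs at most a factor $3$, plus one output. The same holds for every loss if the label probabilities are bounded away from zero (Theorem 3). Without that restriction there is a topological obstruction (Theorem 4), which for ordinal regression forces as many outputs as are needed to encode the whole conditional distribution (Theorem 5). For hierarchical classification and abstention we obtain upper and lower bounds that match up to a constant factor and do not depend on the number of labels (Theorem 9).

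The proofs borrow several ideas. Convexity of the level sets of a minimizer is a basic fact of property elicitation (Lambert et al., 2008). The linear subspaces used in Lemma 15 come from the lower bounds of Ramaswamy and Agarwal (2016) and Finocchiaro et al. (2021); here they serve to prove an upper bound. Section 4 thickens sets in the manner of Finocchiaro et al. (2019), and estimates one statistic given another, as in conditional elicitation (Emmer et al., 2015).

Section 2 states the results. Section 3 links calibration to the algorithm (1) and shows how one extra output absorbs a ridge penalty. Sections 4 and 5 prove the upper bounds, Section 6 proves the lower bound, and Section 7 treats the three examples.

## 2. Notations and Main Results

Let $\Delta$ be the probability simplex in $\mathbb R^m$, and let $\Delta_\delta=\{p\in\Delta:\min_yp_y\ge\delta\}$. We view $\ell$ as a real matrix with rows $\ell_a\in\mathbb R^m$. For $q\in[0,\infty)^m$, the set of *Bayes actions* is

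$$A(q)=\arg\min_{a\in\mathcal A}\langle\ell_a,q\rangle .$$

In particular $A(0)=\mathcal A$. The *rank* of a set $B\subset\mathcal A$ is the dimension of the span of $\{\ell_a-\ell_b:a,b\in B\}$. For any family of functions $(\phi_y)$ we write $\phi_q=\sum_yq_y\phi_y$.

A *surrogate with $k$ outputs* consists of convex functions $\phi_y:\mathbb R^k\to[0,\infty)$ and a Borel decoder $\psi:\mathbb R^k\to\mathcal A$. Its regularized minimizer is

$$u(q)=\arg\min_{u\in\mathbb R^k}\left\{\phi_q(u)+|u|^2\right\}.$$

Throughout, $\lambda>0$ is fixed, $X$ has a Lebesgue density $\rho$, and $\eta(x)\in\Delta$ is the law of $Y$ given $X=x$. We use two risks:

- the true risk $R(f)=\mathbb E\,\ell(\psi(f(X)),Y)$, to be compared with the Bayes risk $R^*=\mathbb E\min_a\langle\ell_a,\eta(X)\rangle$;
- the $L_2$-regularized risk $R_{\phi,0}(f)=\mathbb E\,\phi_Y(f(X))+\lambda\|f\|_{L_2}^2$, whose infimum over measurable $f$ is $R_{\phi,0}^*$.

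The following extends Definition 23 of Vert and Vert (2005).

**Definition 1** *A surrogate is* R-calibrated *on $\mathcal P\subset\Delta$ if, for all $p\in\mathcal P$ and all $t>0$,*

$$\inf_{u:\,\psi(u)\notin A(p)}\left\{\phi_p(u)+t|u|^2\right\}>\inf_u\left\{\phi_p(u)+t|u|^2\right\}.\tag{2}$$

*We denote by $\operatorname{rdim}(\ell)$ the smallest number of outputs of a surrogate that is R-calibrated on $\Delta$.*

Ordinary calibration is condition (2) for $t=0$ and all $p\in\Delta$. The convex calibration dimension $\operatorname{cdim}(\ell)$ is the corresponding minimum, where $\phi$ and $\psi$ may be defined on any convex subset of $\mathbb R^k$. Adding $|u|^2$ to an R-calibrated surrogate shows that $\operatorname{cdim}(\ell)\le\operatorname{rdim}(\ell)$.

Our first statement extends the binary consistency results of Vert and Vert, and justifies the definition.

**Theorem 2** *Call a distribution admissible if $X$ has a density and $\eta(X)\in\mathcal P$ almost surely.*

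1. *A surrogate is R-calibrated on $\mathcal P$ if and only if, for every admissible distribution and every sequence $(f_i)$, the convergence $R_{\phi,0}(f_i)\to R^*_{\phi,0}$ implies $R(f_i)\to R^*$.*
2. *Suppose that the surrogate is Lipschitz and R-calibrated on $\mathcal P$. If $\sigma\to0$ and $n\sigma^d\to\infty$, then $\mathbb ER(\hat f)\to R^*$ for every admissible distribution.*

**Theorem 3 (Main Result)**

1. *For every loss $\ell$ and every $\delta\in(0,1/m]$, there is a Lipschitz surrogate with at most $3\operatorname{cdim}(\ell)+1$ outputs that is R-calibrated on $\Delta_\delta$.*
2. *For Lebesgue-almost every $\ell\in\mathbb R^{|\mathcal A|\times m}$, there is such a surrogate that is R-calibrated on all of $\Delta$. For these losses,*

$$\operatorname{cdim}(\ell)\le\operatorname{rdim}(\ell)\le3\operatorname{cdim}(\ell)+1.$$

The surrogates do not depend on $\lambda$, $n$ or $\rho$. They are obtained by compactness and genericity arguments, and we claim no bound on their cost of evaluation or on the rate of convergence of $R(\hat f)$.

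The exceptional set in the second statement is not empty. Call $\ell$ *reduced* if every action is the unique Bayes action for some $p\in\Delta$. Define the *depth* $h(\ell)$ as the largest $h$ for which there are $q_0,\dots,q_h\in[0,\infty)^m$ with

$$A(q_0)\supsetneq A(q_1)\supsetneq\dots\supsetneq A(q_h).\tag{3}$$

**Theorem 4** *If $\ell$ is reduced, then $\operatorname{rdim}(\ell)\ge h(\ell)$. If moreover (3) holds with $q_0\ne0$, then $h$ outputs are needed even to satisfy (2) on $\Delta$ for a single $t>0$.*

No smoothness of $\phi$ is assumed. The next result shows that this bound can be much larger than $\operatorname{cdim}(\ell)$, and hence than any lower bound for unregularized surrogates. It also shows what remains of the obstruction when the decoder is only asked to be correct at the exact minimizer.

**Theorem 5** *Let $m\ge2$ and $\ell(a,y)=|a-y|$ on $\{1,\dots,m\}$, a loss for which $\operatorname{cdim}(\ell)=1$.*

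1. *$\operatorname{rdim}(\ell)=m-1$.*
2. *The smallest number of outputs of a surrogate satisfying only $\psi(u(q))\in A(q)$ for all $q$ lies between $\lfloor\log_2m\rfloor$ and $\lceil\log_2m\rceil+1$.*

Theorem 3 rests on a construction that is useful by itself. It starts from a convex problem that need not find a Bayes action, but only narrows down the candidates.

**Definition 6** *A* localizer *of dimension $k$ is a family of Lipschitz convex functions $G_y$ on a compact convex set $V\subset\mathbb R^k$. Given $\mathcal P\subset\Delta$, the* shortlist *of $v\in V$ is*

$$B(v)=\bigcup\left\{A(p):p\in\mathcal P,\ v\text{ minimizes }G_p\text{ on }V\right\}.$$

**Theorem 7** *Let $\mathcal P\subset\Delta$ be nonempty and closed. If all the shortlists of a localizer of dimension $k$ have rank at most $r$, then there is a Lipschitz surrogate with $2k+r+1$ outputs that is R-calibrated on $\mathcal P$.*

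Let $\operatorname{sdim}(\ell)$ be the smallest such $k+r$ for $\mathcal P=\Delta$, and let $r(\ell)$ be the largest rank of a set $A(p)$ with $p\in\Delta$. Neither quantity involves regularization.

**Corollary 8** *If $\ell$ is reduced, then*

$$\operatorname{sdim}(\ell)-r(\ell)\le\operatorname{rdim}(\ell)\le2\operatorname{sdim}(\ell)+1.$$

*If also $r(\ell)\le h(\ell)$, then $\operatorname{rdim}(\ell)\ge\operatorname{sdim}(\ell)/2$.*

**Theorem 9**

1. *Let labels and actions be the nodes of a tree of diameter $D$, and let $\ell$ be the graph distance. Then $D\le\operatorname{rdim}(\ell)\le3D+4$.*
2. *Let $\ell$ be the $0$–$1$ loss with an additional action $\bot$ of constant cost $1-\theta$, where $1/m<\theta<1$. Then*

$$\lfloor1/\theta\rfloor+1\le\operatorname{rdim}(\ell)\le3\lfloor1/\theta\rfloor+1.$$

For an abstention cost of at most $1/2$, seven outputs therefore suffice, for any number of classes and at every regularization level. The unregularized surrogates of Ramaswamy et al. (2015, 2018) for these two problems have dimensions that grow with the number of labels.

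## 3. Some Properties of Regularized Surrogates

### 3.1 The Pointwise Minimizer

**Lemma 10** *The map $q\mapsto u(q)$ is continuous, and its fibers are convex. Condition (2) holds at $(p,t)$ if and only if $\psi$ takes its values in $A(p)$ on a neighborhood of $u(p/t)$.*

**Proof** Write $F_q(u)=\phi_q(u)+|u|^2$. Strong convexity gives

$$F_q(u)-F_q(u(q))\ge|u-u(q)|^2.\tag{4}$$

Together with the continuity of $F_q$, this proves the last statement. If $q_i\to q$, the sequence $u(q_i)$ is bounded, because $|u(q_i)|^2\le\phi_{q_i}(0)$. Each of its limit points minimizes $F_q$, so $u(q_i)\to u(q)$. Finally, $F_q$ is affine in $q$, so a common minimizer of $F_q$ and $F_{q'}$ minimizes $F_{q''}$ for every $q''\in[q,q']$. ■

### 3.2 Proof of Theorem 2

The risk $R_{\phi,0}$ is minimized by $f_0(x)=u(\rho(x)\eta(x)/\lambda)$, and integrating (4) gives

$$R_{\phi,0}(f)-R^*_{\phi,0}\ge\lambda\|f-f_0\|_{L_2}^2.\tag{5}$$

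Suppose that the surrogate is R-calibrated. The distance $\gamma(x)$ from $f_0(x)$ to $\{u:\psi(u)\notin A(\eta(x))\}$ then satisfies $\gamma(X)>0$ almost surely. For all $\tau,C>0$,

$$P\big(\psi(f(X))\notin A(\eta(X))\big)\le P(\gamma(X)\le\tau)+P(\rho(X)>C)+\frac C{\tau^2}\|f-f_0\|_{L_2}^2.\tag{6}$$

Since $\ell$ is bounded, (5) and (6) prove the direct implication in the first statement.

Conversely, if (2) fails at $(p,t)$, there are points $u_i\to u(p/t)$ with $\psi(u_i)\notin A(p)$. Take $X$ uniform on a cube $Q$ of volume $t/\lambda$, and $\eta\equiv p$. The functions $f_i=u_i\mathbf 1_Q$ satisfy $R_{\phi,0}(f_i)\to R^*_{\phi,0}$, while $R(f_i)-R^*$ stays bounded away from zero.

For the second statement we use three inequalities from Vert and Vert (2005, Lemmas 11 and 12), valid for $f\in\mathcal H_\sigma$ and $g\in L_1\cap L_2$:

$$\|f\|_{L_2}\le\|f\|_{\mathcal H_\sigma},\qquad\|f\|_{L_\infty}\le\sqrt{\kappa_\sigma}\|f\|_{\mathcal H_\sigma},\qquad\|K_\sigma*g\|_{\mathcal H_\sigma}\le\|g\|_{L_2}.$$

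We follow the stability argument of Bousquet and Elisseeff (2002). Let the $\phi_y$ be $L$-Lipschitz. If replacing one example turns $\hat f$ into $\hat f'$, strong convexity of the two objectives gives

$$2\lambda\|\hat f-\hat f'\|_{\mathcal H_\sigma^k}^2\le\frac{2L\sqrt{\kappa_\sigma}}n\|\hat f-\hat f'\|_{\mathcal H_\sigma^k}.$$

The loss at any point thus changes by at most $L^2\kappa_\sigma/(\lambda n)$. By exchangeability, this also bounds the expected difference between the true and empirical losses of $\hat f$. Comparing $\hat f$ in (1) with $K_\sigma*g$, where $g$ is continuous with compact support, we obtain

$$\mathbb ER_{\phi,0}(\hat f)\le\mathbb E\,\phi_Y\big((K_\sigma*g)(X)\big)+\lambda\|g\|_{L_2}^2+\frac{L^2\kappa_\sigma}{\lambda n}\longrightarrow R_{\phi,0}(g).$$

The infimum of $R_{\phi,0}(g)$ over such $g$ is $R^*_{\phi,0}$. To see this, first set $f_0$ to zero where $|x|$ or $|f_0(x)|$ is large. Then approximate the result almost everywhere by uniformly bounded continuous functions with a common compact support. Dominated convergence applies to both steps. Hence $\mathbb ER_{\phi,0}(\hat f)\to R^*_{\phi,0}$, and we conclude by taking expectations in (5) and (6). ■

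### 3.3 Absorbing the Penalty with One More Output

We need a standard extension formula.

**Lemma 11** *Let $g$ be convex and $L$-Lipschitz on a compact convex set $Q$, and let $\Pi$ be the projection onto $Q$. Then*

$$\bar g(u)=\min_{u'\in Q}\{g(u')+L|u-u'|\}$$

*is a convex $L$-Lipschitz extension of $g$, and $\bar g(u)\ge g(\Pi u)$.*

**Proof** The function $\bar g$ is the infimal convolution of a convex function with $L|\cdot|$, so it is convex and $L$-Lipschitz. For $u'\in Q$ we have $g(\Pi u)\le g(u')+L|\Pi u-u'|\le g(u')+L|u-u'|$. This gives the inequality, and taking $u'=u$ then gives $\bar g=g$ on $Q$. ■

The next lemma stores a prediction in the direction of a vector, which a ridge penalty does not see. Strong convexity is what makes the resulting loss convex.

**Lemma 12** *Let $J_1,\dots,J_m$ be Lipschitz and strongly convex on a compact convex set $\mathcal D\subset\mathbb R^N$, and let $z(p)$ minimize $J_p$ on $\mathcal D$. There are $\tau>0$ and Lipschitz convex functions $\phi_y:\mathbb R^{N+1}\to[0,\infty)$ such that, for all $p\in\Delta$ and $t>0$, the vector $u(p/t)$ is a positive multiple of $(1,\tau z(p))$.*

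**Proof** After subtracting a constant, assume that $-b\le J_y\le-1$, that $J_y$ is $L$-Lipschitz, and that $J_y-c|z|^2$ is convex with $c>0$. Let $|z|\le C$ on $\mathcal D$, and put $s(z)=(1+\tau^2|z|^2)^{1/2}$. Along any unit-speed segment in $\mathcal D$ we have $s\ge1$, $|s'|\le\tau^2C$ and $0\le s''\le\tau^2$. In the sense of distributions,

$$(sJ_y)''=sJ_y''+2s'J_y'+s''J_y\ge2c-\tau^2(2CL+b).$$

Choose $\tau$ so that the right-hand side is positive. Each $sJ_y$ is then convex.

On the compact convex set

$$Q=\{u=u_0(1,\tau z):u_0\ge0,\ z\in\mathcal D,\ |u|\le1\},$$

define

$$\phi_y(u)=b+u_0s(z)J_y(z)=b+|u|J_y(z).$$

This function is nonnegative. It is convex, being a constant plus the perspective of a convex function. It is Lipschitz, because $sJ_y$ is Lipschitz and $\mathcal D$ is bounded. On $Q$,

$$\phi_p(u)+t|u|^2=b+|u|J_p(z)+t|u|^2,$$

where $|u|\in[0,1]$ and $z\in\mathcal D$ vary independently. Since $J_p<0$, the minimizer has $|u|>0$ and $z=z(p)$.

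Extend each $\phi_y$ by Lemma 11. As $0\in Q$, projecting onto $Q$ increases neither $\phi_y(u)$ nor $|u|$. The minimizer on $Q$ is therefore the global one. ■

## 4. Proof of Theorem 7

Making the localizer strongly convex displaces its minimizer, and we do not try to undo this. Instead we add outputs that report, exactly, the risk differences among all actions that are candidates near the displaced point.

**Step 1: thickening the shortlists.** Each set $Z_a=\{v\in V:a\in B(v)\}$ is compact, because $\mathcal P$ is compact and the conditions in Definition 6 are closed. There are finitely many of these sets. Hence, for small $\gamma>0$, the $\gamma$-neighborhoods of a subfamily have a common point only if the subfamily itself has one.

Cover $Z_a$ by finitely many open balls of radius $\gamma$ with centers $c_{a,i}\in Z_a$, and put

$$\chi_a(v)=\sum_i\big(\gamma^2-|v-c_{a,i}|^2\big)_+^3,\qquad \tilde B(v)=\{a:\chi_a(v)>0\}.$$

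The function $\chi_a$ is $C^2$, semialgebraic, and positive on $Z_a$. Each $\tilde B(v)$ is contained in some shortlist. The space

$$\Lambda(v)=\operatorname{span}\{\ell_a-\ell_b:a,b\in\tilde B(v)\}$$

therefore has dimension at most $r$.

**Step 2: spanning $\Lambda(v)$ with $k+r$ smooth rows.** For vectors $g_{ab}\in\mathbb R^{k+r}$, consider the $(k+r)\times m$ matrix

$$M(v)=\sum_{a,b}\chi_a(v)\chi_b(v)\,g_{ab}(\ell_a-\ell_b)^\top.$$

We claim that, for some choice of $g=(g_{ab})\in\mathbb R^N$, the row space of $M(v)$ equals $\Lambda(v)$ for every $v$. The argument is the usual dimension count for generic sections of a vector bundle.

Fix $v$ with $r'=\dim\Lambda(v)\ge1$. The linear map $g\mapsto M(v)$ is onto the space of matrices with rows in $\Lambda(v)$. In that space, the matrices of rank less than $r'$ have codimension $k+r-r'+1\ge k+1$. Consequently the semialgebraic set

$$\{(v,g)\in\mathbb R^k\times\mathbb R^N:\operatorname{rank}M(v)<\dim\Lambda(v)\}$$

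has fibers over $v$ of dimension at most $N-k-1$. Its own dimension, and that of its projection to $\mathbb R^N$, are then at most $N-1$ (Bochnak et al., 1998). Any $g$ outside this projection proves the claim.

**Step 3: a strongly convex loss.** Let $M_y(v)$ be the $y$-th column of $M(v)$. Let $\mathcal W$ be a closed ball containing all these columns for $v\in V$. On $\mathcal D=V\times\mathcal W$, put

$$J_y(v,w)=G_y(v)+\epsilon\left(C|v|^2+|w-M_y(v)|^2\right).$$

The Hessian of $|w-M_y(v)|^2$ is bounded on $\mathcal D$, and its $(w,w)$ block is $2I$. We can therefore fix $C$ so large that the expression in parentheses is strongly convex for every $y$. Each $J_y$ is then Lipschitz and strongly convex, for every $\epsilon>0$. Minimizing first in $w$ shows that the minimizer of $J_p$ has the form

$$z(p)=\big(v(p),\,M(v(p))\,p\big).\tag{7}$$

For $\epsilon$ small enough,

$$A(p)\subset\tilde B(v(p))\qquad\text{for all }p\in\mathcal P.\tag{8}$$

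Otherwise there would be an action $a$ and sequences $\epsilon_i\to0$, $p_i\to p$, with corresponding minimizers $v_i\to v$, such that $a\in A(p_i)$ and $\chi_a(v_i)=0$. In the limit, $a\in A(p)$ and $v$ minimizes $G_p$. Thus $v\in Z_a$, which contradicts $\chi_a(v)=0$.

Suppose now that $z(p)=z(p')$ for some $p,p'\in\mathcal P$, and let $v=v(p)$. By (7) and Step 2, $p-p'$ is orthogonal to $\Lambda(v)$, so $p$ and $p'$ order the actions of $\tilde B(v)$ in the same way. By (8), $A(p)=A(p')$.

**Step 4: the decoder.** The map $z$ is continuous, so the sets $E_a=\{z(p):p\in\mathcal P,\ a\in A(p)\}$ are compact. By Step 3, for $p\in\mathcal P$ we have $z(p)\in E_a$ if and only if $a\in A(p)$. Let $\psi_0(z)$ be the first action that minimizes the distance from $z$ to $E_a$. Then $\psi_0$ takes its values in $A(p)$ on a neighborhood of $z(p)$.

Apply Lemma 12. Define $\psi(u_0,x)=\psi_0(x/(\tau u_0))$ for $u_0>0$, and let $\psi$ be constant elsewhere. By Lemma 10 this surrogate is R-calibrated on $\mathcal P$. It has $k+(k+r)+1$ outputs. ■

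## 5. Proof of Theorem 3

A calibrated surrogate can have very long shortlists at its kinks. We first smooth it, at the price of exact calibration, and then show that the smoothed surrogate has shortlists of low rank.

### 5.1 Approximate Calibration

**Definition 13** *A family of $C^1$ strongly convex functions $G_y:\mathbb R^k\to\mathbb R$ is* $\epsilon$-accurate *if, for each $v\in\mathbb R^k$, there is an action $c$ such that*

$$\langle\ell_c,p\rangle\le\min_a\langle\ell_a,p\rangle+\epsilon\qquad\text{for all }p\in\Delta\text{ with }\nabla G_p(v)=0.$$

*We denote by $\operatorname{adim}(\ell)$ the smallest $k$ for which such a family exists for every $\epsilon>0$.*

The family $G_y(v)=|v-e_y|^2$ shows that $\operatorname{adim}(\ell)\le m$.

**Lemma 14** $\operatorname{adim}(\ell)\le\operatorname{cdim}(\ell)$.

**Proof** Let $(\phi,\psi)$ be calibrated on a convex set $\mathcal C$. After passing to its affine hull, we may assume that $\mathcal C$ has nonempty interior. Put $H(p)=\inf_{\mathcal C}\phi_p$. Since $\phi\ge0$, any sequence $p_i\to p$ satisfies

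$$\phi_p\le(1+o(1))\,\phi_{p_i}\qquad\text{uniformly on }\mathcal C.\tag{9}$$

Hence $H$ is lower semicontinuous. As an infimum of linear functions it is also upper semicontinuous.

Fix $\epsilon>0$. There is $\gamma>0$ such that, for all $p$ and $u$,

$$\phi_p(u)\le H(p)+\gamma\implies\langle\ell_{\psi(u)},p\rangle\le\min_a\langle\ell_a,p\rangle+\epsilon.\tag{10}$$

If not, take counterexamples $(p_i,u_i)$ with $\gamma_i\to0$, $p_i\to p$ and $\psi(u_i)$ constant. This constant action is not in $A(p)$. Yet $\phi_p(u_i)\to H(p)$ by (9), which contradicts calibration.

By convexity, $H(p)$ is also the infimum of $\phi_p$ over the interior of $\mathcal C$. Exhaust this interior by compact convex sets. Dini's theorem provides one of them, $Q$, with $\min_Q\phi_p\le H(p)+\gamma/2$ for all $p$. The $\phi_y$ are $L$-Lipschitz on $Q$ for some $L$. Extend them from $Q$ by Lemma 11, and set

$$G_y(v)=(\bar\phi_y*\omega_\tau)(v)+\tau|v|^2,$$

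where $\omega_\tau$ is a smooth symmetric probability density supported in the ball of radius $\tau$. By Jensen's inequality, $G_y\ge\bar\phi_y$. If $v$ minimizes $G_p$, then

$$\phi_p(\Pi v)\le G_p(v)\le\min_Q\phi_p+\tau\left(L+\max_{u\in Q}|u|^2\right).$$

For small $\tau$ this is at most $H(p)+\gamma$. By (10), the action $c=\psi(\Pi v)$ satisfies Definition 13. ■

### 5.2 Label Probabilities Bounded Away from Zero

An $\epsilon$-accurate family becomes a localizer when it is restricted to a ball containing the minimizers of all the $G_p$.

**Lemma 15** *Fix $\ell$, $k$ and $\delta\in(0,1/m]$. If $\epsilon$ is small enough, all the shortlists of an $\epsilon$-accurate family on $\mathbb R^k$, relative to $\Delta_\delta$, have rank at most $k$.*

**Proof** Fix $v$, let $c$ be the action given by Definition 13, and let

$$N=\Big\{x\in\mathbb R^m:\sum_yx_y\nabla G_y(v)=0\Big\}.$$

Then $\dim N^\perp\le k$. By homogeneity, $\langle\ell_c-\ell_a,q\rangle\le\epsilon\sum_yq_y$ for every action $a$ and every nonnegative $q\in N$.

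Let $a\in B(v)$, and choose $p\in N\cap\Delta_\delta$ with $a\in A(p)$. If $x\in N$ and $|x|\le\delta$, then $p+x$ is a nonnegative element of $N$ of total mass at most $2$. Since $\langle\ell_c-\ell_a,p\rangle\ge0$,

$$\langle\ell_c-\ell_a,x\rangle\le\langle\ell_c-\ell_a,p+x\rangle\le2\epsilon.$$

Each vector $\ell_c-\ell_a$ with $a\in B(v)$ is thus within $2\epsilon/\delta$ of $N^\perp$.

A family of vectors of rank greater than $k$ is at positive distance from the families of rank at most $k$. There are only finitely many pairs $(c,B(v))$. Hence, for $\epsilon$ small enough in terms of $\ell$, $k$ and $\delta$, the vectors $\ell_c-\ell_a$ with $a\in B(v)$ span at most $k$ dimensions, and so do their differences. ■

Lemma 15 and Theorem 7 give a Lipschitz surrogate that is R-calibrated on $\Delta_\delta$ and has

$$3\operatorname{adim}(\ell)+1\tag{11}$$

outputs. With Lemma 14, this proves the first statement of Theorem 3.

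### 5.3 Almost Every Loss

For $s\in\mathbb R$, let

$$T_s=e^{-s}I+\frac{1-e^{-s}}m\mathbf 1\mathbf 1^\top.$$

These matrices form a one-parameter group. For $s>0$, $T_s$ maps $\Delta$ onto $\Delta_\delta$, where $\delta=(1-e^{-s})/m$. The loss $\ell T_s$ assigns to the actions at $p$ the same risks as $\ell$ does at $T_sp$.

If $G$ is $\epsilon$-accurate for $\ell$ and $s>0$, then $(G_{T_se_y})_y$ is $\epsilon$-accurate for $\ell T_s$. The function $s\mapsto\operatorname{adim}(\ell T_s)$ is therefore nonincreasing on $\mathbb R$. Its values lie in $\{0,\dots,m\}$, so it has finitely many jumps.

Changing the entries of $\ell$ by at most $\epsilon$ turns an $\epsilon$-accurate family into a $3\epsilon$-accurate one. The sets $\{\ell:\operatorname{adim}(\ell)\le k\}$ are thus closed, and

$$\mathcal N=\{\ell:\operatorname{adim}(\ell T_{-1/i})>\operatorname{adim}(\ell)\text{ for all integers }i\ge1\}$$

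is a Borel set. For each $\ell$, we have $\ell T_s\in\mathcal N$ for only finitely many $s$. By Fubini's theorem, $\mathcal NT_{-s}$ is Lebesgue-null for almost every $s$. Since $T_s$ is invertible, $\mathcal N$ is null.

Let $\ell\notin\mathcal N$, and choose $s>0$ such that $\ell'=\ell T_{-s}$ satisfies $\operatorname{adim}(\ell')=\operatorname{adim}(\ell)$. By (11), $\ell'$ has a Lipschitz surrogate $(\phi',\psi)$ with $3\operatorname{adim}(\ell)+1$ outputs that is R-calibrated on $T_s\Delta$. Put $\phi_y=\phi'_{T_se_y}$. Then $\phi_p=\phi'_{T_sp}$, and the Bayes actions of $\ell$ at $p$ are those of $\ell'$ at $T_sp$. Hence $(\phi,\psi)$ is R-calibrated for $\ell$ on $\Delta$, and Lemma 14 completes the proof. ■

## 6. The Lower Bound (Proofs of Theorem 4 and Corollary 8)

### 6.1 Regularized Surrogates Detect Ties

An unregularized minimizer need only reveal one Bayes action. A regularized one must reveal them all.

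**Lemma 16** *Let $\ell$ be reduced. Assume (2) on $\Delta$ for one $t>0$, and let $\mathcal Q=\Delta/t$; or assume it for all $t>0$, and let $\mathcal Q=[0,\infty)^m$. If $q,q'\in\mathcal Q$ and $u(q)=u(q')$, then $A(q)=A(q')$.*

**Proof** Let $a\in A(q)$, and choose a nonzero $q_a\in\mathcal Q$ with $A(q_a)=\{a\}$. For $s\in(0,1)$, the only Bayes action at $(1-s)q+sq_a$ is $a$. The decoder therefore equals $a$ at the points $u((1-s)q+sq_a)$, which tend to $u(q')$ as $s\to0$. If $q'\ne0$, Lemma 10 gives $a\in A(q')$. If $q'=0$ this is trivial. We conclude by symmetry. ■

### 6.2 Continuous Maps with Convex Fibers

Let $S_j$ be the simplex with vertices $e_0,\dots,e_j$, regarded as a facet of $S_{j+1}$. A nonempty fiber of a map on $S_j$ is called *interior* if it lies in the relative interior of $S_j$. The only fiber of a map on $S_0$ is interior.

**Lemma 17** *Let $U:S_j\to\mathbb R^k$ be continuous with convex fibers. If $U$ has an interior fiber, then $k\ge j$.*

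**Proof** Let $\pi$ belong to an interior fiber. For a unit vector $\xi$ parallel to $S_j$, let $b(\xi)$ be the point where the ray from $\pi$ in direction $\xi$ meets the boundary. The map $U\circ b$ is continuous on a sphere of dimension $j-1$. If $k<j$, the Borsuk–Ulam theorem gives $\xi$ with $U(b(\xi))=U(b(-\xi))$. The fiber containing these two boundary points is convex, so it contains $\pi$. This is a contradiction. ■

**Lemma 18** *Let $U:S_{j+1}\to\mathbb R^k$ be continuous with convex fibers. If a nonempty fiber $F$ of $U$ lies in the relative interior of $S_j$, then $U$ has an interior fiber.*

**Proof** Let $\Sigma$ be the union of the facets of $S_{j+1}$ other than $S_j$. The set $O=\{\pi:U(\pi)\notin U(\Sigma)\}$ is relatively open and contains $F$. In the affine hull of $S_j$, choose a compact convex neighborhood $N$ of $F$ with $N\subset O$. Take a point of $F$ as the origin of this affine hull, and let $\Gamma$ be the radial retraction onto $N$.

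For small $\alpha>0$, all the points $x_\alpha=(1-\alpha)x+\alpha e_{j+1}$ with $x\in N$ lie in $O$. If the fiber of one of them misses $S_j$, that fiber is interior and we are done. Otherwise, for every small $\alpha$, the sets

$$\Phi_\alpha(x)=\{y\in S_j:U(y)=U(x_\alpha)\},\qquad x\in N,$$

are nonempty and convex, and $\Phi_\alpha$ has a closed graph. They do not contain the origin, because $x_\alpha\notin F$.

Apply Kakutani's fixed point theorem to $(x,y)\mapsto\{\Gamma(x-y)\}\times\Phi_\alpha(x)$ on $N\times S_j$. It gives $x=\Gamma(x-y)$ with $y\in\Phi_\alpha(x)$. Since $y\ne0$, the point $x-y$ lies outside $N$. Hence $x\in\partial N$ and $x-y=cx$ for some $c>1$, so that $0\in[x,y]$.

Letting $\alpha\to0$ along a subsequence, we obtain $x\in\partial N$ and $y\in S_j$ with $U(x)=U(y)$ and $0\in[x,y]$. Convexity of the fibers gives $x\in F$. This is impossible, since $N$ is a neighborhood of $F$. ■

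**Proof of Theorem 4** Take a chain (3), rescaled if necessary so that it lies in the set $\mathcal Q$ of Lemma 16. On $S_h$, define

$$U(\pi)=u\Big(\sum_i\pi_iq_i\Big).\tag{12}$$

By Lemma 10, $U$ is continuous with convex fibers. The $q_i$ have a common Bayes action, so

$$A\Big(\sum_i\pi_iq_i\Big)=\bigcap_{i:\,\pi_i>0}A(q_i)=A\big(q_{\max\{i:\,\pi_i>0\}}\big).\tag{13}$$

By Lemma 16, a fiber of $U$ that meets $S_j$ is therefore contained in $S_j$. Starting from $S_0$, Lemma 18 shows by induction that the restriction of $U$ to each $S_j$ has an interior fiber. Lemma 17 then gives $k\ge h$. ■

**Proof of Corollary 8** The upper bound is Theorem 7. For the lower bound, take an R-calibrated surrogate with $\operatorname{rdim}(\ell)$ outputs, and restrict the functions $\phi_y(u)+|u|^2$ to a ball containing $u(\Delta)$. By Lemma 16, each nonempty shortlist of this localizer is a single set $A(p)$. Hence $\operatorname{sdim}(\ell)\le\operatorname{rdim}(\ell)+r(\ell)$. The last statement follows from Theorem 4. ■

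## 7. The Case of Ordinal, Hierarchical and Abstention Losses

### 7.1 Ordinal Regression (Proof of Theorem 5)

The equality $\operatorname{cdim}(\ell)=1$ is due to Ramaswamy and Agarwal (2016). The Bayes actions at $p$ are the medians of $p$, and the loss is reduced. For $a\le b$, the distribution $(e_a+e_b)/2$ has Bayes set $\{a,\dots,b\}$. The sets $\{1,\dots,b\}$ form a chain with $m-1$ strict inclusions, so $\operatorname{rdim}(\ell)\ge m-1$.

For the reverse inequality, sum $m-1$ hinge losses, the $j$-th of which uses the output $u_j$ to predict whether $Y>j$. The hinge loss is R-calibrated for binary classification (Vert and Vert, 2005, Lemma 26). Near $u(p/t)$, the output $u_j$ therefore has the sign of $p(Y>j)-1/2$ whenever this number is nonzero. It follows that $\psi(u)=1+\#\{j:u_j>0\}$ is a median. This proves the first statement.

For the lower bound in the second statement, assume only that $\psi(u(q))\in A(q)$ for all $q$. We build a chain adaptively, starting with $A(q_0)=\{1,\dots,m\}$. Suppose that $q_0,\dots,q_j$ have been chosen and that the map (12) on $S_j$ has an interior fiber, with value $u^*$.

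If $|A(q_j)|\ge2$, the interval $A(q_j)$ has a subinterval of at least $\lfloor|A(q_j)|/2\rfloor$ actions that avoids $\psi(u^*)$. Choose $q_{j+1}$ with this Bayes set. By (13), $\psi(u^*)$ is not a Bayes action anywhere on $S_{j+1}\setminus S_j$, so $U$ does not take the value $u^*$ there. Lemma 18 gives an interior fiber on $S_{j+1}$. The construction continues for $\lfloor\log_2m\rfloor$ steps, and Lemma 17 concludes.

For the upper bound we encode a binary search. Let $N=\lceil\log_2m\rceil$. In a search on $\{1,\dots,2^N\}$, the signs $\omega$ of the previous answers determine the next threshold $j(\omega)$, and the next answer is the sign of $p(Y\le j(\omega))-1/2$. On $[-1,1]^N$, define the $C^2$ functions

$$M_{i,y}(z)=\prod_{l<i}|z_l|^3\cdot\Big(\mathbf 1\{y\le j(\operatorname{sign}z_1,\dots,\operatorname{sign}z_{i-1})\}-\tfrac12\Big),$$

$$J_y(z)=\sum_{i=1}^N\epsilon_i\big(z_i-M_{i,y}(z)\big)^2,$$

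where $M_{i,y}(z)=0$ if some $z_l$ with $l<i$ vanishes.

Take $\epsilon_1=1$ and each $\epsilon_{i+1}$ sufficiently small given its predecessors. The $i$-th term of $J_y$ has second derivative $2\epsilon_i$ in $z_i$, and its other second derivatives are $O(\epsilon_i)$. By induction with Schur complements, $J_y$ is strongly convex. The later terms contribute $O(\epsilon_{i+1}|z_i|)$ to the derivative in $z_i$, so we can also ensure that

$$\partial_iJ_p(z)=2\epsilon_i\Big(c_iz_i-\sum_yp_yM_{i,y}(z)\Big)\qquad\text{for some }c_i=c_i(z,p)\in[3/4,5/4].$$

Since $|M_{i,y}|\le1/2$, the minimizer $z(p)$ lies in the open cube. Its coordinates therefore have the signs of the successive answers, up to and including the first zero. If there is a zero, the current threshold is a median. If there is none, the completed search identifies the median. Thus $z(p)$ determines a Bayes action, and Lemma 12 gives a surrogate with $N+1$ outputs. ■

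### 7.2 Hierarchical Classification and Abstention (Proof of Theorem 9)

Both upper bounds use the familiar fact that a few quantiles of a measure locate all its heavy atoms.

**Lemma 19** *Let $\mathcal A=\{0,1,\dots,N\}$, and let $W$ be a nonnegative $N\times m$ matrix whose column sums are at most $s$, where $s\ge1$. Suppose that $(Wp)_a\ge1$ whenever $p\in\Delta$ and $a\in A(p)\setminus\{0\}$. Then $\operatorname{rdim}(\ell)\le3\lfloor s\rfloor+1$.*

**Proof** Let $k=\lfloor s\rfloor$ and $c_i=is/(k+1)$. On $V=[1,N]^k$, define

$$G_y(v)=\sum_{i=1}^k\Big(\sum_{a=1}^NW_{ay}(v_i-a)_+-c_iv_i\Big).$$

Let $a\in A(p)\setminus\{0\}$. The open interval between $\sum_{b<a}(Wp)_b$ and $\sum_{b\le a}(Wp)_b$ lies in $(0,s)$ and has length at least $1>s/(k+1)$. It therefore contains some $c_i$ with $1\le i\le k$.

As a function of $v_i$, $G_p$ is then strictly decreasing to the left of $a$ and strictly increasing to its right. Every minimizer has $v_i=a$. Hence $B(v)\subset\{0,v_1,\dots,v_k\}$, and Theorem 7 applies with $r=k$. ■

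The tree loss is reduced. If $y_0,\dots,y_D$ is a longest path, the distribution $(e_{y_0}+e_{y_j})/2$ has Bayes set $\{y_0,\dots,y_j\}$. Theorem 4 gives $\operatorname{rdim}(\ell)\ge D$.

For the upper bound, root the tree at a center, so that its height is $\lceil D/2\rceil$, and call the root $0$. A node $a\ne0$ can be a Bayes action only if its subtree has probability at least $1/2$, since otherwise its parent is better. Apply Lemma 19 with $W_{ay}=2$ when $y$ is in the subtree of $a$, $W_{ay}=0$ otherwise, and $s=D+1$.

The abstention loss is reduced because $1/m<\theta<1$. Let $k=\lfloor1/\theta\rfloor$, so that $k<m$. For $0\le j\le k$, give probability $\theta$ to each of the first $j$ labels and spread the rest uniformly over the others. The Bayes set is then $\{\bot,1,\dots,j\}$. Together with $A(0)=\mathcal A$, these sets form a chain with $k+1$ strict inclusions, which gives the lower bound. Finally, a label $a$ is a Bayes action only if $p_a\ge\theta$, so Lemma 19 applies with $W=I/\theta$. ■

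**Remark 20** *The second statement of Theorem 3 does not follow from the rank bound. The actions of any sufficiently small perturbation of the abstention loss with $\theta=3/4$ have rank $m$. For such a loss, a label $a$ can be a Bayes action only if $p_a\ge2/3$, so four outputs suffice by Lemma 19.*

## References

P. L. Bartlett, M. I. Jordan, and J. D. McAuliffe. Convexity, classification, and risk bounds. *J. Amer. Statist. Assoc.*, 101:138–156, 2006.

J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

O. Bousquet and A. Elisseeff. Stability and generalization. *J. Mach. Learn. Res.*, 2:499–526, 2002.

S. Emmer, M. Kratz, and D. Tasche. What is the best risk measure in practice? A comparison of standard measures. *Journal of Risk*, 18(2):31–60, 2015.

J. Finocchiaro, R. Frongillo, and B. Waggoner. An embedding framework for consistent polyhedral surrogates. In *Advances in Neural Information Processing Systems*, 2019.

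J. Finocchiaro, R. Frongillo, and B. Waggoner. Unifying lower bounds on prediction dimension of convex surrogates. In *Advances in Neural Information Processing Systems*, 2021.

N. Lambert, D. M. Pennock, and Y. Shoham. Eliciting properties of probability distributions. In *ACM Conference on Electronic Commerce*, 2008.

H. G. Ramaswamy and S. Agarwal. Convex calibration dimension for multiclass loss matrices. *J. Mach. Learn. Res.*, 17(14):1–45, 2016.

H. G. Ramaswamy, A. Tewari, and S. Agarwal. Convex calibrated surrogates for hierarchical classification. In *International Conference on Machine Learning*, 2015.

H. G. Ramaswamy, A. Tewari, and S. Agarwal. Consistent algorithms for multiclass classification with an abstain option. *Electron. J. Stat.*, 12:530–554, 2018.

A. Tewari and P. L. Bartlett. On the consistency of multiclass classification methods. *J. Mach. Learn. Res.*, 8:1007–1025, 2007.

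R. Vert and J.-P. Vert. Consistency and convergence rates of one-class SVM and related algorithms. Manuscript, June 2005, whose numbering is used here. Journal version: *J. Mach. Learn. Res.*, 7:817–854, 2006.

M. Zhang. Exponential convex calibration dimension for the multi-label Jaccard measure. arXiv:2608.13549, 2026.

T. Zhang. Statistical analysis of some multi-category large margin classification methods. *J. Mach. Learn. Res.*, 5:1225–1251, 2004.
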